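\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\aaoi}{\overline{\Delta}}
\newcommand{\CR}{\mathrm{CR}}

\title{A Short Competitive Analysis of SRPT$^+$ for Age of Information\\ under Arbitrary Arrivals and Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single source sends updates to a destination, one at a time and with preemption. Generation times and sizes are arbitrary, with finitely many updates in any bounded interval, and each size is revealed on generation. The cost is the time-average age of information (AoI). Saurav and Vaze proved that in this model their policy SRPT$^+$ has competitive ratio at most $4$. We give a much shorter proof, which also lowers the bound to $3$. It rests on two inequalities. First, between consecutive completions, the AoI of SRPT$^+$ is at every instant at most $1+\rho$ times that of any offline policy, where $\rho$ is the drop in AoI at the second completion divided by the time between the two. Second, for any policy, the long-run AoI-weighted mean of $\rho$ is at most $2$.

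A few more lines of algebra lower the bound to $9/4$. The same division of time shows that the competitive ratio of their second policy, SRPT$^L$, is exactly $3$, where the earlier upper bound was $29$.
\end{abstract}

\section{Introduction}

In most online scheduling problems every job must be served, and the cost is a function of the individual completion times. The standard example is total flow time on one server, which is minimized by the shortest remaining processing time (SRPT) rule \cite{Schrage}. A monitoring system has a different concern, namely how fresh the information at the monitor is. This is measured by the \emph{age of information (AoI)} \cite{KYG}, the age of the freshest update received so far. A scheduler may then skip updates, and the value of one update depends on which others are delivered.

\begin{example}
Let the AoI be $0$ at time $0$. An update of size $2$ is generated at time $1$, and one of size $1/2$ at time $2$. If the first is sent without interruption, the AoI falls from $3$ to $2$ at time $3$. If the source switches to the second at time $2$, the AoI falls to $1/2$ at time $5/2$, and the first update becomes worthless.
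\end{example}

Scheduling for AoI has been studied mainly with stochastic inputs. Kaul, Yates and Gruteser \cite{KYG} computed the average AoI of first-come-first-serve queues. Liu, Huang, Li and Ji \cite{LHLJ} compared size-based policies, including SRPT, through simulations and sample-path equivalences. Preemption rules are the subject of recent work such as \cite{Akar,LIU}. Competitive ratios under adversarial channel states were obtained for multi-user wireless systems in \cite{BBS,BS}.

The closest work is that of Saurav and Vaze \cite{SV}, who let both the generation times and the sizes be arbitrary. They introduced the policies SRPT$^+$ and SRPT$^L$. Their main theorem \cite[Theorem 9]{SV} states that SRPT$^+$ has competitive ratio at most $4$, and a second theorem \cite[Theorem 14]{SV} gives the bound $29$ for SRPT$^L$. We know of no other proof of either result.

The proof of the main theorem in \cite{SV} writes the cost as a sum over updates, and splits the delay attached to each update into a waiting part and a transmission part. Waiting is bounded by a case analysis, which ends in a contradiction about the total size of the updates that can be served first. Transmission is bounded by grouping the updates according to start times and comparing areas within each group.

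\paragraph*{Contributions}
We prove that in the model of \cite{SV} the competitive ratio of SRPT$^+$ is at most $3$ (Theorem \ref{thm:main}). The proof compares the online and offline AoI at the same instant. This involves only one offline update, the freshest one delivered, and one greedy choice of SRPT$^+$, the one made at its last completion. Per-update delays, their two parts and the grouping of updates are therefore not needed. The whole argument consists of Lemma \ref{lem:general}, Remark \ref{rem:preempt}, Lemma \ref{lem:pointwise} and a final summation, and it uses no result from elsewhere.

Two by-products are proved in the appendices, and play no role in the proof of Theorem \ref{thm:main}. The competitive ratio of SRPT$^+$ lies in $[5/3,9/4]$ (Proposition \ref{prop:sharper}), and that of SRPT$^L$ equals $3$ (Theorem \ref{thm:L}).

Several ingredients have earlier sources. Saurav and Vaze \cite{SV} already observe that preemption never postpones a completion, prove a form of Lemma \ref{lem:pointwise}(1), and use the greedy choice to bound the sizes of competing updates from below. For SRPT$^L$ they also bound the offline cost by areas of triangles. Cutting time at the deliveries of the online policy appears in \cite{BBS,BS}. Accounting for area through the squared AoI is a form of the trapezoid calculation of \cite{KYG}, and is used pathwise in \cite{LIU}. What we add is the pointwise inequality of Lemma \ref{lem:pointwise}(2), and its combination with that accounting.

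\section{System Model}\label{sec:model}

The model is that of \cite{SV}. An input is a sequence of updates $(g_i,s_i)$, with generation times $0\le g_1<g_2<\cdots$ and sizes $s_i\ge0$. Finitely many updates are generated in any bounded interval. The source transmits one update at a time at unit speed, and may interrupt and resume transmissions. A \emph{causal} policy learns of $(g_i,s_i)$ at time $g_i$, while an \emph{offline} policy knows the whole input. Completions and generations at an instant are registered before the policy chooses what to transmit. An update of size zero interrupts any transmission and completes as soon as it is generated.

For a policy $\pi$, let $\lambda^\pi(t)$ be the largest generation time among the updates it has completed by time $t$. If there are none, put $\lambda^\pi(t)=-\Delta_0$, where the initial AoI $\Delta_0\in[0,\infty)$ is common to all policies. The AoI and its average are
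\[
\Delta_\pi(t)=t-\lambda^\pi(t),\qquad
\aaoi_\pi=\limsup_{T\to\infty}\frac1T\int_0^T\Delta_\pi(t)\,dt .
\]
In \cite{SV} the average is written as a limit. Our upper bounds are proved for every finite $T$, so the limit need not exist.

\begin{definition}
The competitive ratio $\CR_\pi$ of a causal policy $\pi$ is the infimum of all $c$ such that $\aaoi_\pi\le c\,\aaoi_{\pi^\star}$ for every input and every offline policy $\pi^\star$.
\end{definition}

\subsection*{Notations}

Fix an input, a causal policy, an offline policy $\pi^\star$ and a horizon $T>0$. We write $\lambda,\Delta$ for the causal policy and $\lambda^\star,\Delta^\star$ for $\pi^\star$. The only property of $\pi^\star$ that we use is that it cannot complete update $j$ before time $g_j+s_j$.

We may assume that the causal policy completes an update at time $T$. Indeed, replacing all updates generated at or after $T$ by the single update $(T,0)$ lets both schedules stay as they are on $[0,T)$.

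Let $t_0=0$, and let $t_1<\dots<t_N=T$ be the instants in $(0,T]$ at which the causal policy completes an update. Put $\lambda_n=\lambda(t_n)$ and $a_n=\Delta(t_n)$. For $0\le n<N$, \emph{phase} $n$ is the interval $P_n=[t_n,t_{n+1})$. Its length, drop and rate are
\[
\ell_n=t_{n+1}-t_n>0,\qquad D_n=\lambda_{n+1}-\lambda_n\ge0,\qquad \rho_n=D_n/\ell_n .
\]
During the phase the AoI rises with slope $1$ from $a_n$ to the peak $p_n=a_n+\ell_n$. It then drops to $a_{n+1}=p_n-D_n\ge0$. Finally, let
\[
A_n=\int_{P_n}\Delta(t)\,dt,\qquad A_n^\star=\int_{P_n}\Delta^\star(t)\,dt,\qquad
A=\sum_nA_n,\qquad A^\star=\sum_nA_n^\star .
\]

\section{General Inequality for AoI}

The AoI grows at unit speed, so it cannot be reduced at a much higher rate for long. The following lemma makes this precise.

\begin{lemma}\label{lem:general}
Every causal policy satisfies $\sum_n\rho_nA_n\le 2A+\Delta_0^2$.
\end{lemma}
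\begin{proof}
We have $A_n\le\ell_np_n$ and $2A_n=p_n^2-a_n^2$. Since $0\le a_{n+1}\le p_n$,
\[
\rho_nA_n\le D_np_n=(p_n-a_{n+1})\,p_n\le p_n^2-a_{n+1}^2=2A_n+a_n^2-a_{n+1}^2 .
\]
Sum over $n$ and use $a_0\le\Delta_0$.
\end{proof}

\section{SRPT$^+$ Policy}\label{sec:plus}

Write $s_i(t)$ for the size of update $i$ that remains at time $t$. Let $\Gamma(t)=\{i:\lambda(t)<g_i\le t\}$ be the set of available updates that would lower the AoI. An update $i\in\Gamma(t)$ is incomplete, so $s_i(t)>0$, and its \emph{index} is
\[
\gamma_i(t)=\frac{g_i-\lambda(t)}{s_i(t)} .
\]
The policy SRPT$^+$ of \cite{SV} consists of two rules.
\begin{description}
\item[Preemption.] The update $i$ in transmission is replaced exactly when a new update $j$ is generated with $s_j\le s_i(g_j)$, and $j$ takes its place.
\item[Selection.] Whenever the source is free, it starts an update of largest index in $\Gamma(t)$, with ties broken arbitrarily. It idles if $\Gamma(t)$ is empty.
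\end{description}
The source is free at each $t_n$, so every phase opens with an application of the selection rule.

\begin{remark}\label{rem:preempt}
A preemption substitutes a fresher update that is due to finish no later. Hence, if update $k$ is started or kept in transmission at a time $u\in P_n$, then
\begin{equation}\label{eq:preempt}
t_{n+1}\le u+s_k(u)\qquad\text{and}\qquad\lambda_{n+1}\ge g_k .
\end{equation}
\end{remark}

\begin{example}\label{ex:plus}
Let $0<\epsilon<1$, and let updates of size $1$ be generated at time $1$ and at the times $m+\epsilon$, $m=1,2,\dots$. SRPT$^+$ sends the first update during $[1,2]$ and never preempts, so it completes the update generated at $m+\epsilon$ at time $m+2$. From time $3$ on, every phase has rate $1$, and the AoI rises from $2-\epsilon$ to $3-\epsilon$ in each. The average AoI is $5/2-\epsilon$. An offline policy can skip the first update and send each of the others on generation. Its AoI repeatedly rises from $1$ to $2$, with average $3/2$.
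\end{example}

\noindent\textbf{The following theorem contains the main result of \cite{SV}.}

\begin{theorem}\label{thm:main}
For every input, every offline policy $\pi^\star$ and every $T>0$,
\[
\int_0^T\Delta_{\mathrm{SRPT}^+}(t)\,dt\le3\int_0^T\Delta_{\pi^\star}(t)\,dt+\frac{\Delta_0^2}{3}.
\]
In particular, $\CR_{\mathrm{SRPT}^+}\le3$.
\end{theorem}

All that the proof needs to know about the policy is in the next lemma.

\begin{lemma}\label{lem:pointwise}
For every phase $n$ of SRPT$^+$, the following hold.
\begin{enumerate}
\item Every update $j$ with $g_j+s_j<t_{n+1}$ has $g_j\le t_n$.
\item $\Delta(t)\le(1+\rho_n)\,\Delta^\star(t)$ for all $t\in P_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Otherwise $j$ is generated in the interior of $P_n$. No update completes there, so $s_j>0$. If the source is idle when $j$ is generated, then $j$ is the only candidate and is started. If the source is busy, it either switches to $j$ or keeps an update of smaller remaining size. In each case \eqref{eq:preempt} gives $t_{n+1}\le g_j+s_j$, a contradiction.

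(2) We may assume $\lambda^\star(t)>\lambda_n$, since otherwise $\Delta(t)\le\Delta^\star(t)$. Then $\lambda^\star(t)=g_j$ for an update $j$ with $g_j+s_j\le t<t_{n+1}$, and so
\[
g_j-\lambda_n=\Delta(t)-\Delta^\star(t),\qquad s_j\le t-g_j=\Delta^\star(t).
\]
By part (1), $\lambda_n<g_j\le t_n$, that is, $j\in\Gamma(t_n)$. At time $t_n$, SRPT$^+$ therefore starts an update $k$ whose index is at least that of $j$. Applying \eqref{eq:preempt} with $u=t_n$, and using $0<s_j(t_n)\le s_j$, we get
\[
\rho_n=\frac{\lambda_{n+1}-\lambda_n}{t_{n+1}-t_n}
\ge\frac{g_k-\lambda_n}{s_k(t_n)}
\ge\frac{g_j-\lambda_n}{s_j(t_n)}
\ge\frac{\Delta(t)-\Delta^\star(t)}{\Delta^\star(t)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have
\[
9A^\star\stackrel{(a)}{\ge}\sum_n\frac{9A_n}{1+\rho_n}
\stackrel{(b)}{\ge}\sum_n(5-\rho_n)A_n
\stackrel{(c)}{\ge}3A-\Delta_0^2 .
\]
Here $(a)$ is Lemma \ref{lem:pointwise}(2) integrated over each phase, $(b)$ holds because $(5-\rho)(1+\rho)=9-(\rho-2)^2\le9$, and $(c)$ is Lemma \ref{lem:general}. This proves the first claim. The second follows on dividing by $T$ and letting $T\to\infty$.
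\end{proof}

Step $(b)$ is the usual tangent-line bound for the convex function $1/(1+\rho)$, taken at the mean value $\rho=2$ allowed by Lemma \ref{lem:general}. That lemma replaces the AoI in a phase by its peak. Keeping the exact areas gives a better constant.

\begin{proposition}\label{prop:sharper}
$5/3\le\CR_{\mathrm{SRPT}^+}\le9/4$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:sharper}.
\end{proof}

\section{SRPT$^L$ Policy}

The policy SRPT$^L$ of \cite{SV} has the same preemption rule as SRPT$^+$, so Remark \ref{rem:preempt} applies to it as well. Its selection rule ignores sizes. A free source starts the most recently generated update, and idles if there is none or if that update is already complete.

Consider the phases of SRPT$^L$. For $n\ge0$, let $\mu_n$ be the last generation time in $[0,t_n]$, with $\mu_n=0$ if there is none. Put $\mu_{-1}=-\Delta_0$. The next lemma says that SRPT$^L$ trails the offline policy by at most one step of this sequence.

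\begin{lemma}\label{lem:L}
For every phase $n$ of SRPT$^L$, the following hold.
\begin{enumerate}
\item $\lambda^\star(t)\le\mu_n$ for all $0\le t<t_{n+1}$.
\item $\lambda_n\ge\mu_{n-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lemL}.
\end{proof}

\begin{theorem}\label{thm:L}
$\CR_{\mathrm{SRPT}^L}=3$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:thmL}.
\end{proof}

\section{Conclusions}

The constant competitive ratio of SRPT$^+$ follows from one pointwise comparison and one telescoping sum. This route gives the bound $3$ in place of $4$, and $9/4$ with a little more algebra. Since the ratio of SRPT$^L$ is exactly $3$, selecting by index is strictly better in the worst case than selecting the latest update. The upper bounds use only that an update cannot be delivered before its generation time plus its size, so they also hold against an offline scheduler that gives each update a channel of its own. We have not determined the exact ratio of SRPT$^+$ within $[5/3,9/4]$.

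\appendix

\section{Proof of Proposition \ref{prop:sharper}}\label{app:sharper}

\begin{proof}
The lower bound follows from Example \ref{ex:plus} as $\epsilon\to0$.

For the upper bound, let $H_n=(p_n^2-a_{n+1}^2)/2$. Since $H_n=A_n+(a_n^2-a_{n+1}^2)/2$, we have $\sum_nH_n\le A+\Delta_0^2/2$. We claim that
\begin{equation}\label{eq:claim}
(1+\rho_n)\left(2-\frac{H_n}{A_n}\right)\le\frac94 .
\end{equation}
Omitting the subscript from $\rho,p,D,\ell$, we have $2H_n=D(2p-D)$ and $2A_n=\ell(2p-\ell)>0$. Thus
\[
\frac{H_n}{A_n}=\rho\left(1-\frac{D-\ell}{2p-\ell}\right).
\]
If $\rho\le1$, this is at least $\rho$, and \eqref{eq:claim} follows from $(1+\rho)(2-\rho)=9/4-(\rho-1/2)^2$. If $\rho>1$, the expression increases with $p$. As $p\ge D$, it is at least $\rho^2/(2\rho-1)$, and \eqref{eq:claim} follows from
\[
\frac94-(1+\rho)\left(2-\frac{\rho^2}{2\rho-1}\right)
=\frac{\rho(2\rho-3)^2+(\rho-1)}{4(2\rho-1)}\ge0 .
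\]
By \eqref{eq:claim} and Lemma \ref{lem:pointwise}(2),
\[
2A_n-H_n\le\frac94\cdot\frac{A_n}{1+\rho_n}\le\frac94A_n^\star .
\]
Summing over $n$ gives $A\le\frac94A^\star+\Delta_0^2/2$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\section{Proof of Lemma \ref{lem:L}}\label{app:lemL}

\begin{proof}
(1) The proof of Lemma \ref{lem:pointwise}(1) uses only the preemption rule and the fact that an idle source starts a newly generated update. It therefore applies to SRPT$^L$. Hence every update that $\pi^\star$ completes before $t_{n+1}$ is generated by time $t_n$, and so by time $\mu_n$. If $\pi^\star$ has completed nothing by time $t$, then $\lambda^\star(t)=-\Delta_0\le\mu_n$.

(2) For $n=0$ the claim is $\lambda_0\ge-\Delta_0$, which is clear. Let $n\ge1$, so that $\lambda_n\ge0$. If no update is generated by time $t_{n-1}$, then $\mu_{n-1}=0$ and we are done. Otherwise the update generated at $\mu_{n-1}$ is either complete at time $t_{n-1}$ or started at that time. In the first case $\lambda_n\ge\lambda_{n-1}\ge\mu_{n-1}$, and in the second case \eqref{eq:preempt} gives $\lambda_n\ge\mu_{n-1}$.
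\end{proof}

\section{Proof of Theorem \ref{thm:L}}\label{app:thmL}

\subsection{$\CR_{\mathrm{SRPT}^L}\le3$.}

\begin{proof}
Let $E_n=\mu_n-\mu_{n-1}\ge0$, so that $E_0=\Delta_0$. By Lemma \ref{lem:L}, $\Delta(t)-\Delta^\star(t)=\lambda^\star(t)-\lambda_n\le E_n$ on $P_n$. Hence
\begin{equation}\label{eq:excess}
A-A^\star\le\sum_n\ell_nE_n\le\sum_n\frac{\ell_n^2}{2}+\sum_n\frac{E_n^2}{2}.
\end{equation}
On $P_n$, Lemma \ref{lem:L}(1) gives $\Delta^\star(t)\ge t-\mu_n\ge t-t_n$. Integrating and summing, $\sum_n\ell_n^2/2\le A^\star$.

Next, let $1\le n<N$ and $t\in[\mu_{n-1},\mu_n)$. Then $0\le t<t_n$, so Lemma \ref{lem:L}(1) for phase $n-1$ gives $\Delta^\star(t)\ge t-\mu_{n-1}$. These intervals are disjoint and lie in $[0,T)$, so $\sum_{n\ge1}E_n^2/2\le A^\star$.

Now \eqref{eq:excess} yields $A\le3A^\star+\Delta_0^2/2$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\subsection{$\CR_{\mathrm{SRPT}^L}\ge3$.}

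\begin{proof}
Let $0<\epsilon<1/3$. The input consists of the update $(0,1)$ and, for each integer $m\ge1$, a short update $(m-2\epsilon,3\epsilon)$ and a long update $(m-\epsilon,1)$.

Suppose that SRPT$^L$ starts an update of size $1$ at time $m-1$, as it does for $m=1$. When the next two updates are generated, the remaining sizes are $2\epsilon<3\epsilon$ and $\epsilon<1$ respectively, so neither preempts. At time $m$ the policy starts the long update. By induction, the update generated at $m-\epsilon$ completes at time $m+1$ for every $m$, and no short update is sent. The average AoI is thus $3/2+\epsilon$.

An offline policy can send only the short updates, each on generation. Its AoI repeatedly rises from $3\epsilon$ to $1+3\epsilon$, with average $1/2+3\epsilon$. The ratio of the two averages tends to $3$ as $\epsilon\to0$.
\end{proof}

\end{document}
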